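# The Complexity of Inference in Weakly Coupled Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of inference from arbitrary amounts of evidence in the layered Bayesian networks of Kearns and Saul, where $L$ layers of $N$ binary nodes are joined by weights of size at most $\tau/N$. Let $n=NL/\epsilon$. For every constant $\tau$, we estimate the probability of any evidence to relative error $\epsilon$, and sample from the posterior, in time $\exp O(\ln^2 n/\ln\ln n)$. For evidence on the outputs alone, the time falls to $\exp O((\ln n/\ln\ln n)^2)$. At any fixed depth it is polynomial. We prove that both quasi-polynomial exponents are optimal, including their powers of $\ln\ln n$, under the randomized exponential time hypothesis.

## 1 Introduction

To use a generative model, one must condition it on data. For general Bayesian networks this is NP-hard, even approximately (Dagum & Luby, 1993). Kearns and Saul (1998, 1999) proposed that large networks escape this difficulty when each node averages many weak inputs. They bracketed the probability of evidence on $K$ outputs between two bounds whose gap is $O(\sqrt{\ln N/N})$ for fixed $K$ and $L$. Ng and Jordan (2000) obtained faster rates for two layers.

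Two obstacles separate these results from the modeling of sensory data that motivated them. First, a data vector sets all $N$ outputs and has exponentially small probability, so Bayes rule requires *relative* accuracy. Second, if the transfer function has slope $\alpha$ and $\alpha\tau>1$, the bound on the gap grows like $(\alpha\tau)^L$.

Later work on undirected models does not remove these obstacles. Gibbs sampling mixes rapidly when the log-likelihood has a small Hessian (Anari et al, 2024), which here requires small $\tau$. Mean-field methods allow strong interactions, but estimate the log-probability only coarsely (Jain et al, 2019). The closest result is that of Koehler, Lee and Risteski (2022), who achieve relative accuracy for Ising models in time exponential in the number of outlying eigenvalues. Our posteriors are not Ising models, and even an Ising model with $L$ such layers can have order $L$ outliers.

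In this paper, we overcome both obstacles and find the exact price of doing so. Our algorithm runs in time $n^{O(D)}$, with $D$ given by any applicable row of the following table. The second and third rows are optimal.

| Evidence | Coupling | $D$ |
|---|---|---|
| any nodes | any constant $\tau$ | $L$ |
| any nodes | any constant $\tau$ | $\ln n/\ln\ln n$ |
| outputs | any constant $\tau$ | $\ln n/(\ln\ln n)^2$ |
| outputs | $\alpha\tau<1$ | $1$ |

These exponents have an intuitive explanation. A layer can carry $r$ signals only by attenuating most of them by a power of $r$, so they survive for about $\ln N/\ln r$ layers. Conditioning on evidence can restore a faded signal. This can happen once every few layers if evidence is allowed anywhere, and once every $\ln\ln N$ layers if it is confined to the outputs. Balancing loss against restoration gives $r\approx D$, and each signal carries about $\ln N$ bits.

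We borrow several ideas. The concentration argument of Section 3 is that of Chatterjee (2007). Chatterjee and Dembo (2016) and Eldan and Gross (2018) showed that distributions with few possible local fields resemble mixtures of product distributions. Enumerating the dominant directions of a dense matrix goes back to Frieze and Kannan (1999), and refining a cover by linearization to work on attractors (Mallet-Paret, 1976). Our final estimator is the one studied by Aitchison (2019) and Kuntz et al (2022). The main new steps are the construction in Section 4, whose cost is not exponential in the depth, and the reduction in Section 6.

## 2 Definitions and Preliminaries

We use the model of Kearns and Saul (1999).

**Definition 1** *A **layered $f$-network with coupling $\tau$** has binary nodes $X_i^\ell$, for $1\le i\le N$ and $1\le\ell\le L$, and $N\times N$ weight matrices $\theta^1,\dots,\theta^{L-1}$ with $|\theta^\ell_{ij}|\le\tau/N$. The inputs $X_i^1$ are independent with means $p_i\in(0,1)$. Given the preceding layers, the nodes of layer $\ell$ are independent, and $X_i^\ell=1$ with probability $f((\theta^{\ell-1}X^{\ell-1})_i)$.*

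We assume $L\ge2$, and that $f$ is three times continuously differentiable on $[-\tau,\tau]$ with values in $(0,1)$. This includes the sigmoid $\sigma(h)=1/(1+e^{-h})$ and the cumulative gaussian, but not the noisy-OR. We put $\alpha=\max_{[-\tau,\tau]}|f'|$ and $s=\ln(f/(1-f))$.

*Evidence* assigns values to a set of *observed* nodes, and the remaining nodes are *hidden*. We speak of *output evidence* if all observed nodes lie in layer $L$. Let $Z$ be the probability of the evidence and $\pi$ the posterior distribution. Under $\pi$, the layers still form a Markov chain.

Fix an accuracy $\epsilon\in(0,1)$, and set $n=NL/\epsilon$ and $\Lambda=\ln n$. By decreasing $\epsilon$, we may assume that $n$ exceeds any given constant. We may also assume $N\ge\Lambda$, since otherwise exact dynamic programming over the $2^N$ states of a layer takes time $n^{O(1)}$.

The letters $C,c$ denote positive constants that depend only on $f$ and $\tau$ and may change between occurrences. We write $|v|$ for the Euclidean norm, $\|v\|=|v|/\sqrt N$ for its rescaling, $|A|_F$ for the Frobenius norm, and $\odot$ for the coordinatewise product. Note that $|\theta^\ell|_F\le\tau$. We describe the algorithm in real arithmetic, charging polynomial time for evaluating $f$, its derivatives, elementary functions and singular value decompositions.

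## 3 Large Deviation Bounds for the Posterior

Under the posterior, the weighted sums need not concentrate around any one value. We show that they nevertheless almost satisfy a fixed system of equations.

For a configuration $x$ consistent with the evidence, define the *fields* $z^\ell=(h^\ell,\lambda^\ell)$ by

$$h^\ell=\theta^{\ell-1}x^{\ell-1},\qquad \lambda^\ell=(\theta^\ell)^{\top}\big[s'(h^{\ell+1})\odot(x^{\ell+1}-f(h^{\ell+1}))\big]. \tag{1}$$

We take $\theta^0=\theta^L=0$, so that $h^1=h^{L+1}=\lambda^L=0$. At input node $i$, we read $s$ as the constant function $\ln(p_i/(1-p_i))$.

Let $x^{-\ell}$ denote all layers but the $\ell$th. Given $x^{-\ell}$, a setting $y$ of layer $\ell$ that agrees with the evidence has probability proportional to $e^{V(y)}$, where

$$V(y)=\langle s(h^\ell),y\rangle+\sum_i\phi_i\big((\theta^\ell y)_i\big),\qquad \phi_i=x_i^{\ell+1}\ln f+(1-x_i^{\ell+1})\ln(1-f). \tag{2}$$

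For $\ell=L$ we take $\phi_i=0$. The gradient of $V$ at $x^\ell$ is $u^\ell=s(h^\ell)+\lambda^\ell$, and all second partial derivatives of $V$ on $[0,1]^N$ are bounded by $C/N$.

Let $\Pi_u$ be the product distribution on a layer in which hidden node $i$ has mean $\sigma(u_i)$ and observed nodes take their observed values. Let $M^\ell(h,\lambda)$ be the mean of $\Pi_{s(h)+\lambda}$, and put $m^\ell=M^\ell(z^\ell)$.

**Lemma 1** *If the matrix $A$ is determined by $x^{-\ell}$ and $|A|_F\le1$, then*
$$\mathbf E_\pi\big[\exp\big(c|A(x^\ell-m^\ell)|^2\big)\,\big|\,x^{-\ell}\big]\le2 .$$

*Proof.* Condition on $x^{-\ell}$. Let $\tilde m_j$ be the mean of $x_j^\ell$ given all other nodes, and let $Y=x^\ell-\tilde m$. The bound on second derivatives shows that $|\tilde m_j-m_j^\ell|\le C/N$, and that flipping one node changes each $\tilde m_j$ by at most $C/N$.

Fix a vector $v$, and put $g=\langle v,Y\rangle$ and $\omega(t)=\mathbf Ee^{tg}$. Flipping node $j$ changes $g$ by at most $d_j=|v_j|+C\sum_k|v_k|/N$. Conditioning on the other nodes gives $|\mathbf E[Y_je^{tg}]|\le t\,d_j\,\omega(t)$ for $t\ge0$. Hence
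$$\omega'(t)\le t\sum_j|v_j|d_j\,\omega(t)\le Ct|v|^2\omega(t),$$
and so $\mathbf Ee^{\langle v,Y\rangle}\le e^{C|v|^2}$. With $\gamma$ a standard gaussian vector and $c$ small,
$$\mathbf Ee^{c|AY|^2}=\mathbf Ee^{\sqrt{2c}\langle A^\top\gamma,Y\rangle}\le\mathbf Ee^{2cC|A^\top\gamma|^2}\le(1-4cC)^{-1/2}. \tag{3}$$
Finally, $|A(x^\ell-m^\ell)|^2\le2|AY|^2+C$. Decreasing $c$ completes the proof. ∎

Now put $G^\ell(h,\lambda)=s'(h)\odot(M^\ell(h,\lambda)-f(h))$, and define the *mean-field map*
$$\Phi(z)^\ell=\big(\theta^{\ell-1}M^{\ell-1}(z^{\ell-1}),\ (\theta^\ell)^\top G^{\ell+1}(z^{\ell+1})\big).$$
The maps $M^\ell$ and $G^\ell$ act coordinatewise. Their first and second derivatives are bounded by $C$ for $h_i\in[-\tau,\tau]$ and all $\lambda_i$. By Equation (1),
$$|z^\ell-\Phi(z)^\ell|^2\le e_{\ell-1}^2+e_{\ell+1}^2, \tag{4}$$
where $e_0=e_{L+1}=0$ and
$$e_\ell^2=|\theta^\ell(x^\ell-m^\ell)|^2+\big|(\theta^{\ell-1})^\top[s'(h^\ell)\odot(x^\ell-m^\ell)]\big|^2 .$$

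Given the odd layers, the even layers are independent, and vice versa. Lemma 1 and the Cauchy–Schwarz inequality therefore give $\mathbf E_\pi\exp(c\sum_{\ell\in I}e_\ell^2)\le2^{|I|}$ for every interval $I$ of layers.

For output evidence we need one more estimate. Under the *prior*, the coordinates of $x^{\ell+1}-f(h^{\ell+1})$ are independent, bounded and centered given the preceding layers. Hoeffding's lemma and the computation in (3), applied one layer at a time, bound the prior expectation of $\exp(c\sum_{\ell\in I}|\lambda^\ell|^2)$ by $2^{|I|}$. Output evidence has $Z\ge e^{-CN}$, so the posterior expectation is at most $e^{CN}2^{|I|}$.

**Definition 2** *A configuration is **typical** if every interval $I$ of at most $3\Lambda$ layers satisfies $\sum_{\ell\in I}e_\ell^2\le C\Lambda$ and, in the case of output evidence, also $\sum_{\ell\in I}\|\lambda^\ell\|^2\le C$.*

Recall that $N\ge\Lambda$. For large enough $C$, Markov's inequality and a union bound over the intervals show that $x\sim\pi$ is typical with probability at least $1-2/n^2$.

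## 4 Multilayer Networks: Locating the Fields via Induction

The equation $z\approx\Phi(z)$ can have exponentially many well-separated solutions as $L$ grows. We show that at any *single* layer they take few values, and that these values can be listed.

We describe a procedure that knows the network and the evidence, and reconstructs the fields of a typical $x$ at layers $\ell$ and $\ell+1$ from a short string of advice about $x$. Running it on all strings produces the list.

Let $\zeta_0$ be a small constant, fix $\zeta\in[\Lambda^{-1/8},\zeta_0]$, and set $R=\lceil\Lambda/\ln(1/\zeta)\rceil$. The procedure works on shrinking windows
$$I_t=[\ell-(R-t),\ \ell+1+(R-t)]\cap[1,L],\qquad 0\le t\le R .$$
Let $W=|I_0|\le\min\{L,2R+2\}$. By (4), a typical configuration satisfies $\|z-\Phi(z)\|\le\eta$ on $I_0$, where $\eta=C\sqrt{\Lambda/N}\le C$.

Advice is used in two ways.

**(a)** A vector with $\|v\|\le C\delta$ in a known $k$-dimensional subspace can be specified to within $\zeta^3\delta/4$ using $O(k\ln(1/\zeta))$ bits. One names the nearest point of a cubic lattice.

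**(b)** If $A$ is known, $|A|_F\le\tau$ and $\|v\|\le C\delta$, then $Av$ can be specified to within $\zeta^3\delta/2$ using $O(\zeta^{-7})$ bits. Only $O(\zeta^{-6})$ singular values of $A$ exceed $\zeta^3/(4C)$. One applies (a) in those directions and discards the others.

**Initialization.** By (1) and (b), $O(W\zeta^{-7})$ bits specify a *center* within $\zeta^3$ of $z^k$ for each $k\in I_0$. The centers form the first estimate $\hat z$.

We clip the $h$-coordinates of the centers, and of every later estimate, to $[-\tau,\tau]$. We then project each layer of a later estimate onto the ball of radius $\zeta^3$ about its center. Neither operation increases the distance to $z$. Thus the error $\Delta=z-\hat z$ always obeys $\|\Delta^k\|\le2\zeta^3$ in every layer of the current window.

**Inductive step.** Suppose that $\|\Delta\|\le\delta_t$ on $I_t$, where $\delta_0=\sqrt W$. Let $I=I_{t+1}$, and let $J$ be the Jacobian at $\hat z$ of $\Phi_I$ with respect to $z_I$. Then
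$$(\mathrm{Id}-J)\Delta_I=(\Phi(\hat z)-\hat z)_I+(z-\Phi(z))_I+\text{boundary terms}+\text{Taylor remainder}. \tag{5}$$

The first term on the right is known, and the second has norm at most $\eta$.

There are at most two boundary terms. They are $\theta^k(M^k(z^k)-M^k(\hat z^k))$ for the layer $k$ just before $I$, and $(\theta^{k-1})^\top(G^k(z^k)-G^k(\hat z^k))$ for the layer $k$ just after it. These layers, when they exist, lie in $I_t$. By (b), $O(\zeta^{-7})$ bits specify the boundary terms to within $\zeta^3\delta_t$.

The Taylor remainders of $M^k$ and $G^k$ have $\ell_1$ norm at most $CN\|\Delta^k\|^2$. They are multiplied by matrices with entries at most $\tau/N$, so layer $k$ contributes at most $C\|\Delta^k\|^2\le C\zeta^3\|\Delta^k\|$. The whole remainder therefore has norm at most $C\zeta^3\delta_t$.

We now know the left side of (5) to within $C\zeta^3\delta_t+\eta$. This determines $\Delta_I$ to within $C\zeta^2\delta_t+\eta/\zeta$ on the span of the right singular vectors of $\mathrm{Id}-J$ with singular value at least $\zeta$. Let $k_t$ be the number of smaller singular values. We obtain the components in those directions from (a). For small $\zeta_0$, the corrected estimate has error at most
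$$\delta_{t+1}=\zeta\delta_t+\eta/\zeta$$
on $I_{t+1}$, which completes the step.

It follows that $\delta_t\le\zeta^t\sqrt W+2\eta/\zeta$. Since $\zeta^R\le1/n$, the final squared Euclidean error is at most $N\delta_R^2=O(\Lambda/\zeta^2)$. The total length of the advice is
$$O\Big(R\zeta^{-7}+\ln(1/\zeta)\sum_{t<R}k_t\Big). \tag{6}$$

**Counting directions for general evidence.** The matrix $J$ consists of $O(W)$ blocks, each a weight matrix or its transpose times a bounded diagonal matrix. Hence $|J|_F^2\le CW$. On a subspace of dimension $k_t$ we have $|Jv|\ge|v|/2$, so $k_t\le4|J|_F^2\le CW$. Thus (6) is $O(R\zeta^{-7}+W\Lambda)$.

Taking $\zeta=\zeta_0$ gives $O(L\Lambda)$. Taking $\zeta=\Lambda^{-1/8}$ makes $R$ and $W$ of order at most $\Lambda/\ln\Lambda$, and gives $O(\Lambda^2/\ln\Lambda)$.

**Counting directions for output evidence.** Here we can exploit the directedness of the network. Let $J_0$ be the corresponding Jacobian for the network *without evidence*, evaluated at $(\hat h,0)$.

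Outside layer $L$, the diagonal factors in $J$ and $J_0$ differ by at most $C|\hat\lambda_i^k|$ in coordinate $i$. Moreover, $|\theta\,\mathrm{diag}(v)|_F\le\tau\|v\|$ for any weight matrix or transposed weight matrix $\theta$. Typicality therefore gives
$$|J-J_0|_F^2\le C+C\sum_{k\in I}\|\hat\lambda^k\|^2\le C(1+\delta_t^2).$$
So $J-J_0$ has at most $C(1+\delta_t^2)/\zeta^2$ singular values above $\zeta$. If $\mathrm{Id}-J_0$ always has at most $k_*$ singular values in $[0,2\zeta]$, the minimax principle gives
$$k_t\le k_*+C(1+\delta_t^2)/\zeta^2 .$$
Since $\sum_{t<R}(1+\delta_t^2)=O(R/\zeta^2)$, the advice length (6) is $O(R\zeta^{-7}+k_*\Lambda)$.

It remains to bound $k_*$. Without evidence, $G^k(h,0)=0$ for all $h$. Thus in $J_0$ the $\lambda$-coordinates depend only on those of the next layer, and the $h$-coordinates depend only on the previous layer. If we list the $\lambda$-coordinates backward and then the $h$-coordinates forward, $J_0$ is strictly triangular. Hence $\det(\mathrm{Id}-J_0)=1$ and $\operatorname{tr}J_0=0$, and the singular values $a_i$ of $\mathrm{Id}-J_0$ satisfy
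$$\sum_i(a_i^2-1-2\ln a_i)=|J_0|_F^2\le CW .$$
Each term is nonnegative, and a term with $a_i\le2\zeta$ is at least $\ln(1/\zeta)$. We may therefore take $k_*=CW/\ln(1/\zeta)$. With $\zeta=\Lambda^{-1/8}$, the advice length is $O(\Lambda^2/\ln^2\Lambda)$.

Finally, suppose $\alpha\tau<1$. At $\lambda=0$ we have $\partial_hM=\partial_\lambda G=f'$, except in the input layer, where both vanish. The $hh$ and $\lambda\lambda$ parts of $J_0$ thus have operator norm at most $\alpha\tau$, and $(\mathrm{Id}-J_0)^{-1}$ has norm at most $C/(1-\alpha\tau)^2$. A small constant $\zeta$ then gives $k_*=0$ and advice length $O(\Lambda)$.

Enumerating the advice, we obtain the following lemma.

**Lemma 2** *Let $D$ be as in any applicable row of the table, and let $B=CD\Lambda$. In time $2^{O(B)}$ one can compute, for each layer $\ell$, a list of at most $2^B$ triples $(\hat h^\ell,\hat\lambda^\ell,\hat h^{\ell+1})$ whose $h$-coordinates lie in $[-\tau,\tau]$. For every typical $x$, some triple on the list is within Euclidean distance $\sqrt B$ of $(h^\ell,\lambda^\ell,h^{\ell+1})$.*

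## 5 An Algorithm for Networks of Any Depth

Each triple on the $\ell$th list defines a vector $\hat u=s(\hat h^\ell)+\hat\lambda^\ell$. Let $q_\ell$ be the uniform mixture of the corresponding distributions $\Pi_{\hat u}$. We can sample and evaluate $q_\ell$ in time $2^{O(B)}$. We first show that it covers the posterior of layer $\ell$.

Write $u=u^\ell$. Equation (2) gives $V(y)\ge V(x^\ell)+\langle u,y-x^\ell\rangle-C|\theta^\ell(y-x^\ell)|^2$. Summing over $y$ and applying Jensen's inequality,
$$\frac{\Pi_u(x^\ell)}{\pi(x^\ell\mid x^{-\ell})}\ \ge\ \mathbf E_{y\sim\Pi_u}e^{-C|\theta^\ell(y-x^\ell)|^2}\ \ge\ e^{-C(e_\ell^2+\tau^2)}. \tag{7}$$
Since $\sigma'\le1/4$, we also have
$$\ln\Pi_u(x^\ell)-\ln\Pi_{\hat u}(x^\ell)\le\langle u-\hat u,\,x^\ell-m^\ell\rangle+|u-\hat u|^2/8. \tag{8}$$

For each triple, put $u^\circ=s(h^\ell)+(\theta^\ell)^\top\phi'(\hat h^{\ell+1})$, with $\phi'$ applied coordinatewise. The vector $u^\circ-\hat u$ is determined by $x^{-\ell}$. By Lemma 1 for matrices with one row, and a union bound, the inequality
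$$\langle u^\circ-\hat u,\,x^\ell-m^\ell\rangle\le C\sqrt B\,|u^\circ-\hat u| \tag{9}$$
holds for all layers and all triples with probability at least $1-1/n^2$.

Suppose $x$ is typical and satisfies (9), and take the triple supplied by Lemma 2. Then $|u-\hat u|$ and $|u-u^\circ|$ are $O(\sqrt B)$, and
$$\langle u-u^\circ,\,x^\ell-m^\ell\rangle=\big\langle\phi'(h^{\ell+1})-\phi'(\hat h^{\ell+1}),\,\theta^\ell(x^\ell-m^\ell)\big\rangle\le C\sqrt B\,e_\ell\le CB .$$
Together with (7)–(9), this proves $\pi(x^\ell\mid x^{-\ell})\le e^{CB}q_\ell(x^\ell)$.

Next let $0\le k<\ell$, where conditioning on $x^0$ means no conditioning. The ratio $\pi(x^\ell\mid x^k)/\pi(x^\ell\mid x^{-\ell})$ has mean one under $\pi$. With probability at least $1-1/n^2$, all of these ratios are at most $n^4$.

Call $x$ *good* if it is typical, satisfies (9), and obeys these ratio bounds. The good configurations have posterior probability at least $1-4/n^2$. Put $\kappa=n^4e^{CB}$. For good $x$ and any set $A$ of layers, the Markov property gives
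$$\pi(x^A)\le\kappa^{|A|}\prod_{\ell\in A}q_\ell(x^\ell). \tag{10}$$

The algorithm draws $S=\lceil n^5\kappa\rceil$ independent samples $\xi_1^\ell,\dots,\xi_S^\ell$ from each $q_\ell$, and computes
$$\hat Z=\frac1{S^L}\sum_{i_1,\dots,i_L}\frac{\mathbf{Pr}[X^1=\xi^1_{i_1},\dots,X^L=\xi^L_{i_L}]}{\prod_\ell q_\ell(\xi^\ell_{i_\ell})}. \tag{11}$$
The summand factors over adjacent layers, so dynamic programming evaluates the sum in time $2^{O(B)}$. Each summand has mean $Z$.

Let $\hat Z_g$ be the contribution of good configurations to (11). Consider two index sequences that agree exactly on the set $A$. If $A$ is empty, their terms are independent. Otherwise, by (10), the product of their terms in $\hat Z_g$ has expectation
$$Z^2\sum_{x^A}\frac{\pi(x^A,\text{ good})^2}{\prod_{\ell\in A}q_\ell(x^\ell)}\le Z^2\kappa^{|A|}.$$
Such pairs make up a fraction at most $S^{-|A|}$ of all pairs. Therefore
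$$\mathbf{Var}[\hat Z_g/Z]\le(1+\kappa/S)^L-1\le2/n^4 .$$
The remainder $\hat Z-\hat Z_g$ is nonnegative and has mean at most $4Z/n^2$. We conclude that $\mathbf E|\hat Z/Z-1|\le10/n^2$.

The same dynamic program can select a configuration with probability proportional to its term in (11). If $\hat Z_F$ is the contribution of an event $F$, the selected configuration lies in $F$ with probability $\mathbf E[\hat Z_F/\hat Z]$, whereas $\pi(F)=\mathbf E[\hat Z_F/Z]$. These differ by at most $\mathbf E|\hat Z/Z-1|$. Since $\epsilon\ge1/n$, we have proved our first theorem.

**Theorem 1** *Fix $f$ and $\tau$, and let $n=NL/\epsilon$. There is a randomized algorithm that estimates $Z$ to within a factor $1\pm\epsilon$ with probability at least $3/4$, and samples from the posterior to within total variation distance $\epsilon$. Its running time is:*

- *$n^{O(\min\{L,\ \ln n/\ln\ln n\})}$ for arbitrary evidence;*
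- *$n^{O(\min\{L,\ \ln n/(\ln\ln n)^2\})}$ for output evidence;*
- *$n^{O(1)}$ for output evidence when $\alpha\tau<1$.*

## 6 Optimality of the Rates

The randomized exponential time hypothesis asserts that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By the sparsification lemma (Impagliazzo et al, 2001), it rules out time $2^{o(M)}$ on formulas with $M$ clauses.

We turn such a formula into a sigmoid network with $\tau=64$ and all $p_i=1/2$. The construction has a *general version*, with evidence in many layers, and an *output version*. The notation below is independent of Sections 3–5.

The parameters are integers $r\ge2$, $P\le(5M+1)r$ and $T$. Set
$$L=PT+2,\qquad\beta=\Big(2\sum_{k=0}^{T-1}4^k\Big)^{-1/2},\qquad b=\operatorname{artanh}\beta .$$
Let $L_0=1$ in the general version and $L_0=L$ in the output version. We choose $T$ so that $bL_0^2$ is below a small absolute constant. This requires only $T=O(1)$ in the general version, and $T=O(\ln P)$ in the output version.

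We write $H$ for a quantity of size $\exp O(rT\ln r+M/r)$, which may change between occurrences. It never depends on $N$ or on the small parameter $\rho$ introduced below. For a vector $x$, we write $x^2$ for its coordinatewise square.

### 6.1 Blocks

A *block* $v$ of mass $w_v$ is a set of $w_vN$ nodes in one layer, half with sign $\varsigma_i=1$ and half with $\varsigma_i=-1$. The *spin* of node $i$ is $\varsigma_i(2X_i-1)$, and the *value* $m_v$ of the block is its average spin. Nodes outside the blocks are unconnected.

Given coefficients $|a_{vu}|\le16w_u$ between blocks in adjacent layers, we put weight $4\varsigma_i\varsigma_ja_{vu}/(w_uN)$ from $j\in u$ to $i\in v$. These weights are at most $64/N$ in size. Given the previous layer, the spins of $v$ are then independent with mean $\tanh h_v$, where $h_v=\sum_ua_{vu}m_u$ is the *field* of $v$.

The model has no biases after the first layer, so we also use *reference blocks*. These have all signs positive and no incoming weights. A reference block $u$ contributes $a_{vu}(1+m_u)$ to $h_v$. To *observe* a block is to set all of its spins to $-1$.

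Define the *cost* of an assignment of values as $\mathcal I=\sum_vw_v\,\mathcal D(m_v,h_v)$, where
$$\mathcal D(m,h)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)-mh+\ln\cosh h\ \ge\ \tfrac12(m-\tanh h)^2 . \tag{12}$$
The inequality is Pinsker's. Let $\mathcal I^*$ be the minimum cost when observed blocks have value $-1$ and the others range over $[-1,1]$.

Our networks have at most $H$ blocks, each of mass at least $1/H$. By the standard bounds on binomial coefficients, an attainable assignment has probability between $(N+1)^{-H}e^{-N\mathcal I}$ and $e^{-N\mathcal I}$. There are at most $(N+1)^H$ such assignments, and rounding a minimizer to one of them changes its cost by at most $H\ln N/N$. Hence
$$|\ln Z+N\mathcal I^*|\le H\ln N. \tag{13}$$

Blocks have mass $1/8$ unless stated otherwise. From now on we measure costs in units of $1/8$.

### 6.2 Rewards from Evidence

We first build a subnetwork whose cost decreases when certain fields $t_1,\dots,t_P\in[-2,2]$ move away from zero. The field $t_j$ will be supplied by layer $jT$. Write $t^\ell=t_j$ if $\ell=jT+1$, and $t^\ell=0$ otherwise.

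Let $b_1\in[b,2b]$ solve $b_1(1-\tanh(3\beta b_1))=b$. Place a reference block of value $\mu^\ell$ in each layer $\ell\le L-2$, and put $\nu^\ell=\mu^\ell+\tanh(3\beta b_1)$. Then $b_1(1+\mu^\ell)=b+b_1\nu^\ell$.

In each layer $2\le\ell\le L-1$, place three blocks with values $z_+^\ell,z_-^\ell,z_0^\ell$, and let $S_\ell$ be the sum of these values. Such a layer is either *closed* or *open*. In the general version all are closed, and in the output version only layer $L-1$ is closed. Each closed layer $\ell$ feeds an observed block in layer $\ell+1$ with field $bS_\ell$.

The three blocks in layer $\ell$ have fields $b+g_+^\ell$, $b+g_-^\ell$ and $b+g_0^\ell$, where
$$g_\pm^\ell=b_1\nu^{\ell-1}\pm t^\ell,\qquad g_0^\ell=b_1\nu^{\ell-1}+(b/\beta)S_{\ell-1}.$$
The last term is present only when layer $\ell-1$ is open.

**Lemma 3** *Up to an explicit additive constant, the minimum cost $F(t)$ of this subnetwork satisfies*
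$$F(t)\ge-\beta^2|t|^2+|t|^4/H\qquad\text{on }[-2,2]^P,$$
$$F(t)=-\beta^2|t|^2+\Gamma_0(t^2)+O(H|t|^5)\qquad\text{for }|t|\le1/H .$$
*Here $\Gamma_0$ is an explicit quadratic form with $\beta^2|p|^2/2\le\Gamma_0(p)\le|p|^2$.*

*Proof.* Put $\psi(g)=\ln(1+\beta\tanh g)-\beta g$. Then $\psi(0)=\psi'(0)=0$, the derivatives $\psi''$ and $\psi'''$ are uniformly $O(b)$, and
$$\mathcal D(z,b+g)=\mathcal D(z,g)-bz+\beta g+\psi(g)+\ln\cosh b .$$
We also have, with $\nu=\mu+\tanh(3\beta b_1)$,
$$\mathcal D(\mu,0)=\mathcal D(\mu,-3\beta b_1)-3\beta b_1\nu+\text{const},\qquad \mathcal D(-1,bS)=bS+\ln\cosh(bS)+\ln2 .$$

When we add these costs, all the displayed linear terms cancel. The term $-bS_\ell$ is canceled by the observed block if layer $\ell$ is closed, and by $\beta g_0^{\ell+1}$ if it is open. The three terms $\beta b_1\nu^\ell$ are canceled by the reference block.

Let $\Psi(t)=\psi(t)+\psi(-t)=\ln(1-\beta^2\tanh^2t)$. Up to a constant, the cost is $\sum_j\Psi(t_j)+A$, where
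$$A=\sum_v\big[\mathcal D(z_v,g_v)+\psi(g_v)\big]+\sum_\ell\mathcal D(\mu^\ell,-3\beta b_1)+\sum_{\ell\text{ closed}}\ln\cosh(bS_\ell)-\sum_j\Psi(t_j)$$
and $v$ ranges over the $z$-blocks.

Let $e$ be the vector of all deviations $z_v-\tanh g_v$ and $\nu^\ell$. Since $\tanh$ is odd and 1-Lipschitz,
$$|S_\ell|\le|g_0^\ell|+2b_1|\nu^{\ell-1}|+\sum_{v\text{ in layer }\ell}|z_v-\tanh g_v| .$$
Also $(b/\beta)^{L_0}\le(1+b^2)^{L_0}\le2$. Unrolling the recursion for $g_0^\ell$ therefore gives $\sum_\ell(g_0^\ell)^2\le CL_0^2|e|^2$. Next,
$$|\psi(g_+^\ell)+\psi(g_-^\ell)-\Psi(t^\ell)|\le Cb^2(t^\ell)^2|\nu^{\ell-1}|+Cb^3(\nu^{\ell-1})^2 .$$
Using (12) and the smallness of $bL_0^2$, we find
$$A\ge|e|^2/4-Cb^2\sum_jt_j^2|\nu^{jT}|\ge-Cb^4\sum_jt_j^4 . \tag{14}$$
Since $\Psi(t)\ge-\beta^2t^2+c\beta^2t^4$ on $[-2,2]$, the first claim follows.

For the second claim, use the coordinates $\omega=(\nu^\ell,\ z_0^\ell,\ z_\pm^\ell\mp\tanh t^\ell)_\ell$. The estimates above give $|\omega|\le H|e|$. We have $A=0$ at $\omega=0$, so by (14) every minimizer has $|\omega|\le H|t|^2$.

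At $\omega=0$, only the terms $\psi(g_\pm^\ell)$ have a nonzero gradient in $\omega$. With $\kappa=b_1\psi'''(0)=O(b^2)$, Taylor's theorem gives
$$A=A_2(\omega)+\kappa\sum_j\nu^{jT}t_j^2+O\big(H(|\omega|^3+|t||\omega|^2+|t|^4|\omega|)\big),$$
where $A_2$ is the quadratic part of $A$ at $t=0$. By (14), $A_2(\omega)\ge|\nu|^2/4$ and $A_2(\omega)\ge|\omega|^2/H$. Thus
$$\Gamma_1(p)=\min_\omega\Big[A_2(\omega)+\kappa\sum_j\nu^{jT}p_j\Big]$$
is a quadratic form between $-\kappa^2|p|^2$ and $0$, and the minimum is attained at $|\omega|\le H|p|$. It follows that $\min A=\Gamma_1(t^2)+O(H|t|^5)$. Expanding $\Psi$ proves the claim, with $\Gamma_0(p)=(\tfrac23\beta^2-\tfrac12\beta^4)|p|^2+\Gamma_1(p)$. ∎

### 6.3 Amplifiers and Wires

We now supply each $t_j$ at a cost that exactly offsets its quadratic reward. The $j$th *amplifier* is a chain of blocks $Y_1,\dots,Y_T$ in layers $(j-1)T+1,\dots,jT$. Block $Y_k$ has field $2Y_{k-1}$, with $Y_0=0$. Call its last value $y_j$, and let $U(y_j)$ be its minimum cost given that value.

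We have $|Y_k|\le\sum_{i\le k}2^{k-i}|Y_i-\tanh2Y_{i-1}|$. By (12) and Cauchy–Schwarz, the cost of the chain is at least $\beta^2Y_k^2$ for every $k$. Consequently
$$U(y)\ge\beta^2y^2,\qquad U(y)=\beta^2y^2+c_4y^4+O(H|y|^5)\quad\text{for }|y|\le1/H, \tag{15}$$
with an explicit $c_4\in[0,H]$.

To verify the expansion, write the cost of the chain, an even function, as $E_2+E_4+O(H|Y|^6)$. Here $E_2=\frac12\sum_k(Y_k-2Y_{k-1})^2$ and $E_4$ is quartic. Let $\xi$ minimize $E_2$ subject to $\xi_T=1$. Whenever $Y_T=y$, we have $E_2(Y)=\beta^2y^2+E_2(Y-y\xi)$. Comparison with $y\xi$ shows first that a minimizer has $|Y|\le H|y|$, and then that $|Y-y\xi|\le Hy^2$. This gives the expansion with $c_4=E_4(\xi)$, and the first inequality in (15) forces $c_4\ge0$.

Next we couple the amplifiers. The $i$th *wire* is a chain of blocks $u_{i,1},\dots,u_{i,rT}$, each of mass $1/(8r)$, with $u_{i,k}$ in layer $iT+k$. It is truncated after layer $PT$. Block $u_{i,k}$ has field $u_{i,k-1}/r$, where $u_{i,0}=y_i$.

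Let $Q$ be any quadratic form on $\mathbb R^P$ with coefficients at most $H$ that couples only coordinates at distance at most $r$. Write $Q(x)=-2\beta^2\sum_{0\le j-i\le r}q_{ij}x_ix_j$. For a sufficiently small $\rho\le1/H$, set
$$t_j=y_j+\rho^2d_j,\qquad d_j=\sum_{i:\ 0\le j-i\le r}q_{ij}\,r^{(j-i)T}u_{i,(j-i)T}.$$
This is a linear function of the blocks in layer $jT$, and $|t_j|\le2$.

At most $r$ wires meet any layer, so the total mass of a layer is at most $7/8$. Coefficients are at most $2$ out of blocks of mass $1/8$, and at most $2/r$ out of wire blocks. The network is therefore admissible whenever $16r$ divides $N$.

Put $\Gamma(p)=\Gamma_0(p)+c_4|p|^2$. This form does not depend on $Q$.

**Lemma 4** *For an explicit constant $\mathcal I_0$,*
$$8\,\mathcal I^*=\mathcal I_0+\rho^4\min_{x\in\mathbb R^P}\big[\Gamma(x^2)+Q(x)\big]+O(H\rho^5).$$

*Proof.* Let $e$ now denote the vector of wire deviations $u_{i,k}-\tanh(u_{i,k-1}/r)$. The wires cost at least $|e|^2/(2r)$, and cost nothing when $e=0$. Induction along a wire gives $u_{i,k}=r^{-k}y_i+O(|y_i|^3+|e|)$. Hence
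$$d_j=\sum_iq_{ij}y_i+O\big(H(|y|^3+|e|)\big),\qquad|d|\le H(|y|+|e|).$$

Apart from the constant, we are minimizing $\sum_jU(y_j)+F(t)$ plus the cost of the wires. This quantity vanishes at $y=e=0$. By Lemma 3 and (15), it is at least
$$\beta^2(|y|^2-|t|^2)+|t|^4/H+|e|^2/(2r).$$
The first term is at least $-H\rho^2(|y|^2+|e|^2)$. So for small $\rho$, a minimizer satisfies $|t|^4+|e|^2\le H\rho^2|y|^2$. It follows that $|t-y|\le|y|/2$, and then that $|y|\le H\rho$ and $|e|\le H\rho^2$.

In this region write $y=\rho x$. The expansions in Lemma 3 and (15) give
$$\sum_jU(y_j)+F(t)=\rho^4\big[\Gamma(x^2)+Q(x)\big]+O(H\rho^5).$$
Dropping the nonnegative cost of the wires proves the lower bound. For the upper bound, take $e=0$ and let $x$ minimize the bracket. This $x$ has $|x|\le H$, because $\Gamma(x^2)\ge|x|^4/H$. ∎

### 6.4 Encoding a Formula

Represent each variable of the formula by a sign, and add a sign $\sigma_0$ standing for "true." A clause with literals $l_1,l_2,l_3\in\{\pm1\}$ is satisfied exactly when
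$$l_1+l_2+l_3+\sigma'+\sigma''-\sigma_0=0$$
for some choice of two auxiliary signs $\sigma',\sigma''$. We obtain $M$ equations in $p\le5M+1$ signs, each with a left side in $[-6,6]$.

Divide the equations into $r-1$ groups of nearly equal size, and add those in each group with weights $1,7,7^2,\dots$. After renumbering the signs, this gives an equivalent integer system
$$\sum_{k=1}^pA_{ik}\sigma_k=0\quad(1\le i<r),\qquad\text{with}\quad a=1+\max_i\sum_k|A_{ik}|\le H. \tag{16}$$

Take $P=pr$. For $k=1,\dots,p$ in turn, list a *sign coordinate* $x_k$ followed by *registers* $x_{k,1},\dots,x_{k,r-1}$, which will hold the partial sums of (16). Set $x_{0,i}=0$. For $\gamma\in(0,1]$, define
$$E(x)=\sum_{i<r}\Big[x_{p,i}^2+\sum_{k\le p}(x_{k,i}-x_{k-1,i}-\gamma A_{ik}x_k)^2\Big].$$
This form couples only coordinates at distance at most $r$.

Let $\chi$ be the indicator vector of the sign coordinates, and let $\Gamma(\cdot,\cdot)$ be the symmetric bilinear form of $\Gamma$. Choose $Q(x)=E(x)-2\Gamma(\chi,x^2)$. The second term is diagonal in $x$, so Lemma 4 applies, and
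$$\Gamma(x^2)+Q(x)+\Gamma(\chi)=\Gamma(x^2-\chi)+E(x). \tag{17}$$

If the formula is satisfiable, let the sign coordinates solve (16), and let the registers be $\gamma$ times the partial sums. Then $E=0$, and (17) is at most $H\gamma^4$.

If it is unsatisfiable, consider any $x$. If some $|x_k|$ differs from $1$ by at least $1/(2a)$, then $\Gamma(x^2-\chi)\ge\beta^2/(8a^2)$. Otherwise, since the signs of the $x_k$ violate (16), we have $|\sum_kA_{ik}x_k|\ge1/2$ for some $i$. Telescoping and Cauchy–Schwarz then give $E(x)\ge\gamma^2/(4(p+1))$.

Thus there is an $H_0\in[1,H]$, independent of $\gamma$, such that the minimum of (17) is at most $H_0\gamma^4$ in the satisfiable case and at least $\gamma^2/H_0$ in the unsatisfiable case. Take $\gamma=1/(2H_0)$. Then take $\rho=1/H$ small enough to absorb the error in Lemma 4. The two cases now place $\mathcal I^*$ on opposite sides of an explicit threshold, at distance at least $1/H$ from it.

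Fix $\delta>0$, and choose a multiple $N$ of $16r$ with
$$\ln N=\Theta(rT\ln r+M/r)$$
and a large enough implied constant. By (13), an estimate of $\ln Z$ to within $N^{1-\delta}$ decides satisfiability.

The weights and the threshold are obtained from elementary functions, one scalar root, and linear systems of condition number at most $H$. They can be computed to accuracy $N^{-5}$ in time $N^{O(1)}$. Rounding the weights to this accuracy, within $[-64/N,64/N]$, changes $\ln Z$ by $O(L/N^3)$, which is negligible.

It remains to choose $r$.

- In the general version, $T=O(1)$. Taking $r=\lceil\sqrt{M/\ln M}\rceil$ gives $\ln N=\Theta(\sqrt{M\ln M})$, so $M=\Theta(\ln^2N/\ln\ln N)$.
- In the output version, take $r=\lceil\sqrt M/\ln M\rceil$. Then $T=O(\ln M)$ and $\ln N=\Theta(\sqrt M\ln M)$, so $M=\Theta((\ln N/\ln\ln N)^2)$.

In both versions $L=O(M^{3/2})=o(\ln^3N)$, and the reduction takes time $2^{o(M)}$. This proves our second theorem.

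**Theorem 2** *Assume the randomized exponential time hypothesis, and fix $\delta>0$. Consider sigmoid networks with coupling $\tau=64$, unbiased inputs, and $L\le\ln^3N$ layers. No randomized algorithm that estimates $\ln Z$ to within $N^{1-\delta}$, with probability at least $2/3$, runs in time*

- *$\exp o(\ln^2N/\ln\ln N)$, if it accepts arbitrary evidence;*
- *$\exp o((\ln N/\ln\ln N)^2)$, if it accepts only output evidence.*

The same lower bounds apply to computing the conditional probability of a single node to additive accuracy $N^{-\delta}$. To see this, order the observed nodes by layer. The chain rule expresses $Z$ as a product of at most $NL$ such probabilities, each at least $\sigma(-64)$. Estimates of them would give $\ln Z$ to within $O(LN^{1-\delta})\le N^{1-\delta/2}$.

Theorems 1 and 2 together settle the exponent, up to constant factors, for sigmoid networks with any constant coupling $\tau\ge64$. We have not optimized this constant. For output evidence, polynomial time suffices when $\tau<4$, and the location of the transition between these two values remains open.
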